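# Local realization of polyhedral dichotomies by explicit weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the dichotomies of the plane, defined by finitely many lines, that a threshold network with one hidden layer can compute near a point or near infinity. Kenyon and Paugam-Moisy, extending work with Brightwell, characterized them by the absence of an XOR-bow-tie and of an XOR-at-infinity. We give a short proof of both characterizations by writing down the network. It uses neither Farkas' lemma nor an enumeration of the patterns formed by parallel lines. It also shows that one redundant hidden unit is always enough, and an example shows that this unit can be necessary.

## 1. Introduction

Two hidden layers of threshold units suffice to compute any two-coloring of the regions of a line arrangement. One hidden layer does not, and several obstructions were found in the 1990s [3,10]. In the other direction, Gibson [4] gave a sufficient condition for compact domains in which no three lines meet. Multiple intersections and unbounded regions were then treated locally by Brightwell, Kenyon and Paugam-Moisy [1,2] and by Kenyon and Paugam-Moisy [5, theorems 15 and 18]. The first of these two theorems is proved in [5] by linear programming duality. For the second, [5] refers to a long case analysis in the report [1]. We prove both directly, in both directions and without assuming any earlier result.

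We use the vocabulary of [5]. A finite set of lines cuts $\mathbb R^2$ into open convex *regions*. A *polyhedral dichotomy* $f$ assigns to each region a class, 0 or 1. A line is *essential* if $f$ changes across some segment of it, and the regions of $f$ are those cut out by its essential lines. The crossing points of these lines are the *essential points*. We assume that $f$ is not constant, the constant case being trivial.

We say that $f$ is *realizable* on an open set $V$ if some network of threshold units with one hidden layer outputs $f$ almost everywhere on $V$. Hidden units may use lines that are not essential. Such lines and units are called *redundant*.

## 2. Polyhedral dichotomies and sums of signs

**Definition 1.** A *sum* is a function of the form
$$g(x)=\sum_{i=1}^n w_i\operatorname{sgn}(a_i\cdot x-b_i),\qquad a_i\ne0,$$
where $\operatorname{sgn}0=0$. Its *lines* are the lines $a_i\cdot x=b_i$.

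Up to a constant, the input of the output unit is a sum with one term per hidden unit. So $f$ is realizable on $V$ iff there are a sum $g$ and a threshold $\theta$ such that
$$g>\theta\ \text{ on class 1},\qquad g<\theta\ \text{ on class 0},$$
at all points of $V$ outside the essential lines and the lines of $g$. Both inequalities can be taken strict because $g$ has finitely many values. Changing the signs of $g$ and $\theta$ exchanges the two classes.

Sums satisfy three identities, each of which is immediate for a single term. For any points $P$, $x$ and any vector $v\ne0$,

$$g(P+z)+g(P-z)=2g(P)\qquad\text{for all small } z, \tag{1}$$

$$g(tv)+g(-tv)=0\qquad\text{for large } t,\text{ if no line of $g$ is parallel to } v, \tag{2}$$

$$g(x+tv)-g(x-tv)=2\sum_i w_i\operatorname{sgn}(a_i\cdot v)\qquad\text{for large } t. \tag{3}$$

The point of (3) is that its right-hand side does not depend on $x$.

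## 3. Geometry of the regions

### 3.1. Sectors and slabs

Consider a finite set of lines having $m\ge1$ distinct slopes. List the unit vectors parallel to them counterclockwise as $v_0,\dots,v_{2m-1}$, with indices modulo $2m$, so that $v_{j+m}=-v_j$.

All rays with direction strictly between $v_j$ and $v_{j+1}$ end up in the same region. We call it the *sector* $S_j$. The *opposite* sector is $S_j^*=S_{j+m}$. Every line separates $S_j$ from $S_j^*$.

The lines parallel to $v_j$ cut the plane into *slabs* of direction $v_j$: two half-planes and, if there are several such lines, some *strips*. The *ends* $T^+$ and $T^-$ of such a slab $T$ are the regions containing $x+tv_j$ and $x-tv_j$, for $x\in T$ and $t$ large. Turning these two rays slightly to the left of the lines, or slightly to the right, shows that the two half-planes have the ends
$$(T^+,T^-)=(S_j,\,S_{j-1}^*)\qquad\text{and}\qquad (T^+,T^-)=(S_{j-1},\,S_j^*). \tag{4}$$

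An unbounded region contains a ray, a region that meets a strip lies in it, and a ray in a strip is parallel to it. Hence:

$(\ast)$ *An unbounded region is either a sector, and meets no strip, or an end of a strip, and meets no other strip.*

**Lemma 2.** For any numbers $u_0,\dots,u_{m-1}$, there is a sum $g$ using only the given lines such that $g(S_j)=u_j$ and $g(S_j^*)=-u_j$ for $0\le j<m$.

*Proof.* For $0\le j<m$, choose one of the lines parallel to $v_j$ and orient it by $v_j$. Let $s_j$ be $1$ on its left and $-1$ on its right, and put $s_m=-s_0$. Then $(s_j-s_{j+1})/2$ is $1$ on $S_j$, $-1$ on $S_j^*$, and $0$ on the other sectors. Take $g=\sum_{j<m}u_j(s_j-s_{j+1})/2$. □

### 3.2. Two configurations of XOR

**Definition 3.** Two regions whose closures contain $P$ are *opposite at $P$* if every essential line through $P$ separates them. The dichotomy is *in XOR-bow-tie* at $P$ if each class contains two regions that are opposite at $P$.

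**Definition 4.** The dichotomy is *in XOR-at-infinity* if there are four distinct unbounded regions, $B,B'$ in class 0 and $W,W'$ in class 1, such that every essential line either leaves all four on one side, or separates both $B$ from $B'$ and $W$ from $W'$.

**Remark 5.** The two kinds of lines correspond to the hidden and the visible digits of the mask in [5, definition 7]. The hidden digits must agree on all four regions, as they do in a bow-tie, although that definition only spells out agreement within each pair.

With the weaker reading the configuration would not be an obstruction. For instance, the inequality
$$2\operatorname{sgn}x_1-2\operatorname{sgn}(x_1-1)+\operatorname{sgn}(x_1-2)+\operatorname{sgn}x_2>1$$
puts both ends of one strip in class 1 and both ends of the next in class 0. The implication from "no XOR-at-infinity" to realizability, proved below for definition 4, holds a fortiori for the weaker reading.

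The next lemma translates definition 4 into the sectors and slabs of the essential lines.

**Lemma 6.** A dichotomy $f$ is in XOR-at-infinity iff one of the following holds:

- **(a)** each class contains a pair of opposite sectors;
- **(b)** two slabs $T,U$ of the same direction satisfy $f(T^+)>f(T^-)$ and $f(U^+)<f(U^-)$.

*Proof.* The four sectors in (a) satisfy definition 4. So do the four ends in (b): a line that crosses $T$ and $U$, or runs between them, separates $T^+$ from $U^-$ and $T^-$ from $U^+$, and any other line leaves all four on one side.

Conversely, take $B,B',W,W'$ as in definition 4. If every line separates both pairs, then none of the four regions lies in a strip. By $(\ast)$ they form two pairs of opposite sectors, which is (a).

Otherwise, some line $H$ leaves all four on one side. Since the regions are distinct, some line $X$ splits them as $BW\,|\,B'W'$ and some line $Y$ splits them as $BW'\,|\,B'W$. Any two such lines cross, with one of the regions in each quadrant. A half-plane bounded by $H$ therefore meets all four quadrants in unbounded sets, which forces $H$ to be parallel to $X$ or to $Y$. After renaming, $H$ is parallel to $X$, and $B,W$ lie between $H$ and $X$.

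No line parallel to $X$ splits the regions as $Y$ does. So $B,W$ lie in one strip $T$ parallel to $X$, and $B',W'$ lie in one slab $U$ parallel to $X$. By $(\ast)$ we may orient these slabs so that $W=T^+$ and $B=T^-$. Every line crossing $X$ separates $W$ from $B$, so it has $B'$ on the side of $W$, and $W'$ on the side of $B$. Hence $B'=U^+$ and $W'=U^-$, which is (b). □

## 4. Earlier points of view

### 4.1. Linear programming approach

That the two configurations are obstructions is due to Zwietering [10] for the bow-tie, and to Cosnard, Koiran and Paugam-Moisy [3] at infinity. Our proofs of necessity use their idea, which is the summability argument of threshold logic [8].

For the converse at a point, [5] writes one inequality per region, applies Farkas' lemma, and extracts a bow-tie from the dual solution. The proof at infinity is described there as similar, with a heavy case analysis caused by parallel lines. These are the only earlier proofs we know. We have not been able to consult [1], and rely on this description of it.

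### 4.2. Symmetry approach

Lemma 2 is not new. In the language of oriented matroids, it says that half of a symmetric cycle of sign vectors is a linear basis, and Matveev [6] gives the inverse matrix explicitly. His study of the edges of such cycles [7] involves a parity condition related to example 9 below.

For ReLU units, Schicho, Tewari and Warren [9] characterize the planar cones recognized with one hidden layer. They construct the network by prescribing an even function on the sectors and adding a linear one. For threshold units we prescribe an odd function, namely $f(S)-f(S^*)$. The main observation of this note is that, after a small correction, this function also orders the two ends of every strip correctly.

## 5. Local realization in $\mathbb R^2$

### 5.1. Realization around a point

**Theorem 7** ([5, theorem 15]). A polyhedral dichotomy $f$ is realizable on some neighborhood of a point $P$ iff it is not in XOR-bow-tie at $P$.

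*Proof.* Let $(g,\theta)$ realize $f$ near $P$. By (1), an opposite pair in class 0 gives $g(P)<\theta$, and an opposite pair in class 1 gives $g(P)>\theta$. They cannot both exist.

Conversely, take a disc centered at $P$ that meets only the essential lines through $P$. If there are none, $f$ is constant on the disc. Otherwise each sector $S$ of these lines has a single class $f(S)$ within the disc. Since there is no bow-tie, we may assume, exchanging the classes if necessary, that no two opposite sectors are both in class 1. Lemma 2 gives a sum with
$$g(S)=f(S)-f(S^*)$$
on every sector. It equals $1$ on class 1 and is at most $0$ on class 0. Take $\theta=1/2$. □

### 5.2. Realization at infinity

**Theorem 8** ([5, theorem 18]). Let $K$ be the convex hull of the essential points of a polyhedral dichotomy $f$, and let $C_\infty=\mathbb R^2\setminus K$. Then $f$ is realizable on $C_\infty$ iff it is not in XOR-at-infinity.

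*Proof.* Let $(g,\theta)$ realize $f$ outside some bounded set. Condition (a) would give both $\theta>0$ and $\theta<0$, by (2). Condition (b) would make the right-hand side of (3) both positive and negative. By lemma 6, there is no XOR-at-infinity.

Conversely, assume that (a) and (b) both fail. If all essential lines are parallel, then $f$ is itself a sum plus a constant. So assume that they are not. We prepare the arrangement, then treat the sectors, and then the strips.

*Step 1: a direction without strips.* We want one line that is parallel to no other. If there is none, choose vertices $p$ and $q$ of two opposite sectors. Every line separates these sectors, so it meets the segment $[p,q]\subseteq K$. This segment thus meets two distinct lines of each slope. Hence $p\ne q$, and the line $pq$ has a new slope. Add it to the arrangement.

The new sectors lie in old ones, opposite sectors in opposite sectors, and the new ends of an old slab lie in its old ends. So (a) still fails, and (b) still fails in the old directions. All crossing points still lie in $K$, hence so do all bounded regions.

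Whether or not a line was added, it now suffices to classify the unbounded regions correctly. Use the notation of section 3.1 for the present arrangement, with $v_0$ along the line that is parallel to no other. Every strip then has one of the directions $v_1,\dots,v_{m-1}$.

*Step 2: the sectors.* Since (a) fails, we may assume that no two opposite sectors are both in class 1. Since (b) fails, for each $1\le j<m$ there is a sign $\sigma_j=\pm1$ such that
$$f(T^+)-f(T^-)\in\{0,\sigma_j\}\qquad\text{for every slab $T$ of direction } v_j. \tag{5}$$
Put $e_0=0$ and $e_j=\sigma_j-e_{j-1}$, so that $|e_j|\le j<m$. Lemma 2 gives a sum $g$ with
$$g(S_j)=-g(S_j^*)=2m\,\bigl(f(S_j)-f(S_j^*)\bigr)+e_j\qquad(0\le j<m).$$
Then $g>m$ on the sectors of class 1 and $g<m$ on the sectors of class 0.

*Step 3: the strips.* Let $T$ be a strip of direction $v_j$. By (3), the difference of $g$ between the two ends is the same for $T$ as for the half-planes in (4). Therefore
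$$
\begin{aligned}
g(T^+)-g(T^-)&=g(S_j)-g(S_{j-1}^*)\\
&=2m\,\bigl[f(S_j)-f(S_{j-1}^*)\bigr]+2m\,\bigl[f(S_{j-1})-f(S_j^*)\bigr]+\sigma_j .
\end{aligned}
$$
By (4) and (5), each bracket is $0$ or $\sigma_j$. So the difference is nonzero and has sign $\sigma_j$. By (5) again, if the ends of $T$ are in different classes, then $g$ is strictly larger on the end in class 1.

Consequently there is a constant $c_T$ such that $g+c_T$ is on the correct side of $m$ at both ends of $T$. If the two classes differ, take $c_T=m-\frac12\bigl(g(T^+)+g(T^-)\bigr)$. If they agree, take $|c_T|$ large, with the appropriate sign.

The indicator $\mathbf 1_T$ is half the difference of the signs of the two lines bounding $T$. Hence
$$G=g+\sum_{\text{strips }T}c_T\,\mathbf 1_T$$
is a sum. By $(\ast)$, it equals $g$ on every sector and $g+c_T$ on the ends of each strip $T$, and there are no other unbounded regions. So $G$, with threshold $m$, realizes $f$ on $C_\infty$. □

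Necessity was proved outside any bounded set, so the same condition characterizes realizability on some neighborhood of $\infty$. The network uses the essential lines and at most one more. That extra line cannot always be avoided.

**Example 9.** Let $z_1,z_2,z_3$ be unit vectors with sum zero, and take the six lines parallel to them at distance 1 from the origin. They bound three strips. Put in class 1 the three ends towards which $z_1,z_2,z_3$ point, and put all other regions in class 0. Neither (a) nor (b) holds, so seven hidden units realize $f$ on $C_\infty$.

A network with at most six hidden units would have to use exactly the six lines, since $f$ changes across a ray of each. The normal $a_i$ of each of these lines satisfies $\sum_k\operatorname{sgn}(a_i\cdot z_k)=0$. So the differences (3) for $v=z_1,z_2,z_3$ would add up to zero, whereas all three must be positive.

## 6. Conclusion

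Theorems 7 and 8 together give the main result of [5]: a polyhedral dichotomy is locally realizable around every point of $\mathbb R^2\cup\{\infty\}$ iff it has no XOR-bow-tie and no XOR-at-infinity. Both networks come from the function $f(S)-f(S^*)$. Parallel lines cost only the correction $e_j$ and one constant per strip. For a dichotomy with $h$ essential lines that is realizable on $C_\infty$, the construction uses at most $h+1$ hidden units, and example 9 attains this bound. The argument is local, and it does not address the conjecture of [5] on realization in the whole plane.
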